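# Regret-optimal potential functions for multi-task reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent that has solved several tasks can pass its experience to the next one through a shaping potential. Snel and Whiteson asked which potential maximizes online return and which features it should use, and proposed least-squares heuristics for both. This article gives answers with matching upper and lower bounds. We show that in every stochastic episodic task, the regret of ordinary greedy Q-learning is bounded by a convex, asymmetric loss of its potential. The loss can be computed from the task's solution. Learning the potential and its features with this loss is minimax optimal, up to logarithmic factors, among *all* multi-task agents. Specifically, suppose that $s$ features express a function whose overestimates of the optimal values have $p$-th powers summing to $W$, with $p\ge1$, and which underestimates optimal actions by at most $U$. Then the minimax regret per task, over $n$ tasks of $T$ steps, is $\tilde\Theta(W^{1/(p+2)}T^{(p+1)/(p+2)}+TU+Ts/n)$, whatever the number of states and actions. For tasks that reward a hidden policy, a ranking potential is within a factor $O(H^2\log T)$ of Bayes-optimal, where $H$ is the episode length, for every product prior and arbitrary dynamics. In contrast, the exact best potential is NP-hard to approximate, and least-squares potentials can have linear regret.

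**Keywords** Multi-task reinforcement learning · Potential-based shaping · Q-learning · Regret · Feature selection

## 1 Introduction

A courier who has worked in many cities arrives in a new one with opinions about which streets are worth trying. These opinions can be wrong in two ways. A street rated too highly costs a few slow trips, after which the rating is corrected. A street rated too low is never tried, and the loss recurs every day. Useful prior knowledge must treat the two errors differently.

In *multi-task reinforcement learning* (MTRL), such knowledge can be stored in a *potential function*, which shapes the rewards of a standard learner [18,26]. Snel and Whiteson [21] defined the optimal potential as the one that maximizes expected *online return* on a task drawn from the domain. Seeing no efficient way to compute it, they proposed to fit the potential by least squares to one of three value functions, and to select its features by the same squared error. In their experiments, the best choice varied with the domain and the learning parameters.

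Three questions were thus left open. What should the potential approximate? How should its representation be selected? And how much is lost by compressing all experience into one fixed function, compared with an agent that may use it in any way?

Our starting point is a conservation law. The temporal-difference errors of a greedy learner add up to the difference between the return it receives and the return it predicts. They also add up to the total change in its table, divided by the learning rate. Hence, if the table stays above some floor, regret is controlled by how far above that floor it started. Section 3 constructs such floors in stochastic tasks without a union bound over states. The outcome is a convex loss that charges for the *sum* of the overestimates and for the *largest* underestimate of an optimal action. A second loss, for tasks that share their values, charges for misranked actions.

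Section 4 shows that squared error can discard the one feature that matters. It then gives two algorithms that learn the potential and its features from the new loss.

Section 5 contains the main results. Theorem 6 determines the minimax regret of MTRL with a cross-task representation, and shows that Q-learning with a learned potential attains it. Theorem 7 gives a family of domains on which a fixed potential is nearly Bayes-optimal for each individual prior. In both cases the competing agents may build models, use exploration bonuses and spend unlimited computation. The shaped learner uses none of these.

Section 2 gives the necessary background. Sections 6 and 7 discuss related work and limitations.

## 2 Background

This section fixes the tasks, the learner and the protocol. Appendix 1 lists the main symbols. We write $z_+=\max\{z,0\}$.

### 2.1 Reinforcement learning

States belong to a countable set divided into layers $1,\dots,H$. A state $x$ in layer $h$ has $j(x)=H-h+1$ steps left. The terminal state has $j=0$, and all value functions vanish there.

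A *task* $m$ has a finite set of states and a start distribution on layer 1. The finite action set is shared by all tasks of a domain. Taking action $a$ in state $x$ yields a reward $r$ and a state $x'$ in the next layer, drawn from a finitely supported distribution.

Let $Q_m^*$ and $V_m^*$ be the optimal value functions, and fix an optimal deterministic policy $\pi_m$. The *gap* of a pair is $\Delta_m(x,a)=V_m^*(x)-Q_m^*(x,a)$. We choose the unit of reward so that every possible transition satisfies

$$|r+V_m^*(x')-V_m^*(x)|\le 1. \tag{1}$$

This holds, for example, if the reward collected from any state onward always lies in $[0,1]$. By (1), gaps are at most 1. Moreover, the noise $\xi=r+V_m^*(x')-Q_m^*(x,a)$ has mean zero and lies in an interval of length 2. Hoeffding's lemma gives

$$\mathrm E[e^{t\xi}\mid x,a]\le e^{t^2/2}\qquad(t\in\mathbb R). \tag{2}$$

An agent spends $K$ episodes, or $T=KH$ steps, in each task. If episode $k$ starts in $x_1^k$ and has return $G_k$, the *regret* is

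$$\mathrm{Reg}_m=\mathrm E\sum_{k=1}^K\big(V_m^*(x_1^k)-G_k\big)=\mathrm E\sum_{t=1}^T\Delta_m(x_t,a_t)\le T. \tag{3}$$

Minimizing regret is the same as maximizing online return. Throughout, $L=2\ln(2T)$, so that $L>1$ and $e^{-L}=1/(4T^2)$. We also use *Ville's inequality*: a nonnegative supermartingale started at $M_0$ ever reaches a level $c$ with probability at most $M_0/c$.

### 2.2 Shaping

A potential is a real function $\Phi$ of state–action pairs. The *shaped learner* $(\Phi,\alpha)$ starts with the table $Q=\Phi$ and always acts greedily. After each step it updates

$$Q(x,a)\leftarrow Q(x,a)+\alpha\delta,\qquad \delta=r+\max_{a'}Q(x',a')-Q(x,a), \tag{4}$$

with a constant learning rate $\alpha\in(0,1]$. Equivalently, it starts from a zero table, receives the shaping reward $\Phi(x',a')-\Phi(x,a)$, and is greedy for its table plus $\Phi$ [25,26]. Q-learning and Sarsa coincide in this setting.

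Ties are broken by an ordering of the actions chosen in advance. Untried actions keep their initial values, so in each state they are first tried in decreasing order of $\Phi$.

### 2.3 Problem setting

A *domain* is a distribution over tasks. As in [21], the agent meets tasks $m_1,\dots,m_n$ drawn independently from an unknown domain. After each task, its solution $(Q_m^*,\pi_m)$ is added to the agent's history. The agent's *average regret* is $n^{-1}\sum_i\mathrm E\,\mathrm{Reg}_{m_i}$.

A *representation* is a list of known features $f_1,\dots,f_d$ of state–action pairs, with values in $[-1,1]$. We write $\Psi_\theta=\sum_l\theta_lf_l$. The features are used only for the potential, and the learner itself remains tabular.

## 3 Potential functions for online return

We first show that the exact optimum is out of reach. We then prove a regret bound for arbitrary potentials and give two convex losses.

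### 3.1 Hardness of the exact optimum

**Proposition 1** *Fix $K\ge1$ and $\varepsilon\in(0,1)$. Given a list of deterministic tasks with $H=2$ and returns in $\{0,1\}$, it is NP-hard to distinguish the following cases for the uniform domain on the list:*

1. *some shaped learner has expected online return $K$;*
2. *every shaped learner has expected online return at most $\varepsilon K$.*

*Proof* See Appendix 2.

Thus, unless P = NP, no efficient rule is close to the best potential on every domain. We therefore look for tractable upper bounds on regret, and ask afterward whether any agent can improve on them.

### 3.2 A floor for the learner's table

**Definition 1** (*Floor*) Fix a task, a learner $(\Phi,\alpha)$ and a number $\beta>0$ such that $\kappa=\alpha L/\beta\le1$. A *floor* consists of a function $v$ of states and a function $b$ of state–action pairs with two properties:

- (F1) every pair satisfies $\mathrm E\big[\exp\{\beta(b(x,a)+\kappa-r-v(x'))\}\mid x,a\big]\le1$;
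- (F2) every state has an action $a$ with $\min\{\Phi(x,a),b(x,a)\}\ge v(x)+\kappa$.

Property (F1) is a risk-averse Bellman inequality. Property (F2) asks the potential to keep one adequate action in contention in each state. The potential need not be optimistic, and the action need not be optimal.

**Theorem 1** *For every floor and every $u\ge0$,*

$$\mathrm{Reg}_m\le K\,\mathrm E\big[V_m^*(x_1)-v(x_1)\big]+Tu+\frac1\alpha\sum_{x,a}\big(\Phi(x,a)-b(x,a)-u\big)_++1. \tag{5}$$

*The sum is over the pairs of the task. Pairs with $\Phi(x,a)<v(x)$ may be omitted.*

*Proof* By Jensen's inequality, (F1) gives $b(x,a)\le\mathrm E[r+v(x')]$. Together with (F2) and backward induction, this gives $v\le V_m^*$.

*Step 1: the noise.* Attach to each pair a variable $Z$, initially zero. Whenever the pair is used, set

$$Z\leftarrow(1-\alpha)Z+\alpha\big(b(x,a)-r-v(x')\big).$$

Let $\lambda=\beta/\alpha=L/\kappa$ and $Y=e^{\lambda Z}$. By (F1) and the weighted AM–GM inequality, the conditional mean of $Y$ after an update is at most

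$$Y^{1-\alpha}e^{-\beta\kappa}=Y^{1-\alpha}(e^{-L})^\alpha\le(1-\alpha)Y+\alpha e^{-L}\le Y+\alpha e^{-L}.$$

Let $S_t=\sum_{x,a}(Y-1)$ after $t$ steps. Then $S_t-t\alpha e^{-L}$ is a supermartingale started at zero.

At most $T$ pairs are ever used, so $S_t+T$ is at least the sum of $Y$ over the used pairs. Hence $S_t+T+(T-t)\alpha e^{-L}$ is a nonnegative supermartingale started below $2T$. It exceeds $e^L$ whenever some $Z$ exceeds $\kappa$.

Let $\tau$ be the first episode at whose start some $Z$ exceeds $\kappa$, or $K+1$ if there is none. Ville's inequality gives

$$\Pr(\tau\le K)\le 2Te^{-L}=\frac1{2T}. \tag{6}$$

From now on, a subscript $k$ denotes a value at the start of episode $k$, and $K+1$ denotes the end of the task. Since $Z\le(Y-1)/\lambda$, optional stopping gives

$$\frac1\alpha\,\mathrm E\sum_{x,a}Z_\tau(x,a)\le\frac{Te^{-L}}\lambda\le\frac12. \tag{7}$$

*Step 2: the table stays above the floor.* Let $N_k(x,a)$ count the uses of a pair before episode $k$. Put $w_k=(1-\alpha)^{N_k}$ and $V_k(x)=\max_aQ_k(x,a)$. We claim that at every pair

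$$Q_k\ge w_k\Phi+(1-w_k)b-Z_k\qquad(k\le\tau). \tag{8}$$

This is clear for $k=1$. Suppose it holds for some $k<\tau$. Applying it to the action in (F2), and using $Z_k\le\kappa$, gives

$$V_k\ge v. \tag{9}$$

Every update in episode $k$ reads the next layer before that layer is changed. Its target is therefore $r+V_k(x')\ge r+v(x')$. Substituting this in (4) gives (8) for $k+1$. So (8) holds for all $k\le\tau$, and (9) holds for all $k<\tau$.

*Step 3: conservation.* The learner is greedy, so the errors $\delta$ in episode $k$ sum to $G_k-V_k(x_1^k)$. Each error changes one table entry by $\alpha\delta$. Thus

$$\sum_{k<\tau}\big(V_k(x_1^k)-G_k\big)=\frac1\alpha\sum_{x,a}\big(\Phi-Q_\tau\big)(x,a). \tag{10}$$

By (8) and $1-w_\tau\le\min\{1,\alpha N_\tau\}$,

$$\Phi-Q_\tau\le(1-w_\tau)(\Phi-b)+Z_\tau\le(\Phi-b-u)_++\alpha N_\tau u+Z_\tau .$$

By (9), a pair with $\Phi(x,a)<v(x)$ is not used before episode $\tau$. It has $\Phi-Q_\tau=Z_\tau=0$ and can be dropped.

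Now use $\sum N_\tau\le T$, together with (7), (9), (10) and $v\le V_m^*$. The episodes before $\tau$ contribute at most the right side of (5) minus $1/2$. The event $\{k\ge\tau\}$ is known at the start of episode $k$, and an episode has conditional regret at most $H$. By (6), the remaining episodes contribute at most $1/2$. □

The number of states does not appear in (5). A pair whose potential is accurate costs nothing, however many such pairs there are.

### 3.3 The value loss

Let $\Psi$ be any prediction of the action values. Its largest underestimate of an optimal action is

$$U_m(\Psi)=\max_x\big(V_m^*(x)-\Psi(x,\pi_m(x))\big)_+ .$$

**Definition 2** (*Value loss*) For an accuracy $\eta\in(0,1]$,

$$\ell_m(\Psi,\eta)=1+5T\eta+2T\,U_m(\Psi)+\frac L{\eta^2}\sum_{x,a}\big(\Psi(x,a)-Q_m^*(x,a)-\eta\big)_+ . \tag{11}$$

We write $\ell_m^\circ$ for the same expression with $\eta/2$ in place of $\eta$ inside the positive part.

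Both losses are convex in $\Psi$, and both depend on the task only through its solution.

**Theorem 2** *In every task, the learner*

$$\Phi(x,a)=\Psi(x,a)-3\eta\,j(x),\qquad\alpha=\eta^2/L \tag{12}$$

*has regret at most $\ell_m(\Psi,\eta)$.*

*Proof* Write $U=U_m(\Psi)$ and take $\beta=\eta$, so that $\kappa=\eta$. On nonterminal states, define

$$v=V_m^*-3\eta j-U-\eta,\qquad b=Q_m^*-3\eta j-U.$$

Property (F2) holds with $a=\pi_m(x)$. For every transition, including a final one,

$$b(x,a)+\kappa-r-v(x')\le-\xi-\eta .$$

By (2), the expectation in (F1) is at most $e^{\eta^2/2-\eta^2}\le1$.

Apply Theorem 1 with $u=U+\eta$. Then $\Phi-b-u=\Psi-Q_m^*-\eta$. The first two terms of (5) total $K(3\eta H+U+\eta)+T(U+\eta)\le5T\eta+2TU$. □

The deduction of $3\eta$ per remaining step pays in advance for the downward errors that noise will cause. It is what prevents those errors from being charged again at every earlier layer.

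To see what this loss asks of a potential, consider one-step tasks with a single state and continuously distributed values. The expected loss then separates over actions. The best prediction $z$ for action $a$ solves

$$\Pr\big(Q_m^*(a)<z-\eta\big)=2\alpha T\,\Pr\big(a=\pi_m,\ Q_m^*(a)>z\big).$$

This is a quantile-type condition whose level rises with $\alpha T$. It is consistent with the observation in [21] that the best potential depends on the learning parameters.

### 3.4 The ranking loss

In some domains the attainable value is the same in every task, and only the actions that attain it change. The potential should then rank the actions. For a score function $\Psi$, define the multiclass hinge loss [24]

$$h_m(x,\Psi)=\sum_{a:\,\Delta_m(x,a)>0}\big(2+\Psi(x,a)-\Psi(x,\pi_m(x))\big)_+ .$$

**Theorem 3** *Let $\Delta\in(0,1]$, $\eta=\Delta/4$ and $M=L/\eta$. Consider a learner with*

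$$\Phi(x,a)=\hat V(x)-\eta j(x)+\alpha M\Psi(x,a),\qquad\alpha\,(M\|\Psi\|_\infty+2K)\le\eta/8 .$$

*Suppose that all nonzero gaps of task $m$ are at least $\Delta$ and that $|\hat V-V_m^*|\le\eta/8$. Then the expected sum of the gaps of the actions taken in state $x$ is at most*

$$\frac{7L}\Delta\,h_m(x,\Psi)+\frac{\Pr(x\text{ is visited})}{4HT}. \tag{13}$$

*In particular, $\mathrm{Reg}_m\le1+(7L/\Delta)\sum_xh_m(x,\Psi)$.*

*Proof* See Appendix 2.

The small learning rate does not slow this learner, because the potential differences between actions are equally small. In each state, Q-learning then acts as a sequential test [23] in which $\Psi$ supplies the prior odds.

## 4 Representation selection

This section turns to learning the potential from source tasks. We first show that the choice of loss also determines which features should be kept.

### 4.1 Relevance under squared error

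In [21], a feature is *domain relevant* if discarding it increases the squared error on the cross-task mean of the action values. The following example defeats this criterion. It also defeats the cross-task maximum, the initialization studied in [1].

**Proposition 2** *For every $T$ there is a domain of deterministic one-step tasks with the following properties.*

1. *The cross-task mean and maximum of $Q_m^*$ are both constant. Hence, under uniform weighting of pairs, all three targets of [21] are constant and no feature is domain relevant.*
2. *With a uniformly random tie-breaking order, every constant potential has expected regret at least $3T/8$, for every $\alpha$.*
3. *A single binary feature, used as the potential with $\alpha=1$, gives regret at most 1.*

*Proof* There is one state, with two *live* actions and $8T$ *dull* actions. A random live action pays 1 and the other pays 0. Dull actions pay $1/2$, except that with probability $1/T$ one random dull action pays 1 and another pays 0.

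Every action has mean $1/2$ and maximum 1. In a one-step task, action values do not depend on the policy, so the three targets coincide. This proves the first claim.

Under a constant potential, only the first $T$ actions in the tie-breaking order can be tried. At most two actions pay 1, so with probability at least $3/4$ none of these is tried. Each step then loses at least $1/2$.

Finally, let $\Phi$ be the indicator of the live actions and let $\alpha=1$. The learner never tries a dull action, and tries the wrong live action at most once. □

The value loss recognizes this feature. Its overestimates sum to 1, and its expected underestimate $\mathrm E\,U_m$ is at most $1/T$.

### 4.2 Learning the potential and its features

Algorithm 1 applies exponential weights [2,6] to the value loss, with a prior that favors few features [7]. It learns the accuracy $\eta$, and hence the learning rate, along with the potential.

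**Algorithm 1** (input: features $f_1,\dots,f_d$ and a bound $B\ge1$)

1. Define a prior $P$ on pairs $\vartheta=(\theta,\eta)$ with independent components. The accuracy $\eta$ is uniform on $\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$. Each $\theta_l$ is uniform on $[-B,B]$ with probability $1/(d+1)$, and is zero otherwise.
2. Before task $i$, draw $\vartheta$ from $P$ reweighted by $\exp\{-T^{-1}\sum_{i'<i}\ell_{m_{i'}}(\Psi_\theta,\eta)\}$.
3. Run the learner (12) with $\Psi=\Psi_\theta$ on task $i$, store the task's solution, and return to step 2.

**Theorem 4** *For every fixed sequence of tasks and every set $\mathcal G$ with $P(\mathcal G)>0$, Algorithm 1 satisfies*

$$\sum_{i=1}^n\mathrm E\,\mathrm{Reg}_{m_i}\le2\sup_{(\theta,\eta)\in\mathcal G}\sum_{i=1}^n\ell_{m_i}(\Psi_\theta,\eta)+2T\ln\frac1{P(\mathcal G)}.$$

*Proof* Let $\mathcal Z_i=\int\exp\{-T^{-1}\sum_{i'\le i}\ell_{m_{i'}}\}\,dP$. By Theorem 2 and (3), regret is at most $\min\{T,\ell_m\}$. Since $\min\{1,y\}\le2(1-e^{-y})$ for $y\ge0$,

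$$\mathrm E\,\mathrm{Reg}_{m_i}\le2T\Big(1-\frac{\mathcal Z_i}{\mathcal Z_{i-1}}\Big)\le2T\ln\frac{\mathcal Z_{i-1}}{\mathcal Z_i}.$$

The sum of these bounds is $-2T\ln\mathcal Z_n$. Restricting the integral defining $\mathcal Z_n$ to $\mathcal G$ gives the result. □

### 4.3 A linear-time algorithm

Sampling in Algorithm 1 may require a search over feature subsets. Convexity allows a cheaper method based on exponentiated gradient [13], at the price of more source tasks.

**Algorithm 2** (input: the features, an accuracy $\eta$ and a radius $R$)

1. Keep weights, initially equal, on the $2d$ vectors $\pm Re_l$, where $e_l$ is the $l$-th coordinate vector. Let $\theta_i$ be their weighted mean before task $i$. Run the learner (12) with $\Psi=\Psi_{\theta_i}$.
2. Let $A_i$ be the set of pairs of $m_i$ at which $\Psi_{\theta_i}>Q_{m_i}^*+\eta$. Define the convex function
$$\tilde\ell_i(\theta)=1+5T\eta+2T\,U_{m_i}(\Psi_\theta)+\frac L{\eta^2}\sum_{A_i}\big(\Psi_\theta-Q_{m_i}^*-\eta/2\big).$$
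3. Let $g_i$ be a subgradient of $\tilde\ell_i$ at $\theta_i$, divided by $\max\{T,\tilde\ell_i(\theta_i)\}$. Multiply the weight of each vector $e$ by $\exp(-\gamma\,g_i\cdot e)$, where $\gamma=\eta^2/(4R^2)$.

An update takes time proportional to $d$ times the size of the stored solution.

**Theorem 5** *For every sequence of tasks and every $\theta$ with $\|\theta\|_1\le R$, Algorithm 2 satisfies*

$$\sum_{i=1}^n\mathrm{Reg}_{m_i}\le2\sum_{i=1}^n\ell^\circ_{m_i}(\Psi_\theta,\eta)+\frac{8TR^2\ln(2d)}{\eta^2}.$$

*Proof* See Appendix 2.

In both algorithms, the cost of learning is paid once over the whole sequence. It grows only logarithmically with the number of candidate features.

## 5 Theoretical evaluations

We now compare shaped learners with arbitrary agents. A competing agent may know the complete models of all earlier tasks and may use any rule to choose its actions.

### 5.1 Evaluating the value loss

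The next definition measures how much cross-task knowledge a representation can express. It places no further restriction on the dynamics, and it allows suboptimal actions to be underestimated by any amount.

**Definition 3** (*Domain class*) Fix a representation, a bound $B\ge1$, an exponent $p\ge1$ and an integer $1\le s\le d$. The class $\mathcal D(p,W,U,s)$ contains each domain for which some $\theta^*\in[-B,B]^d$, with at most $s$ nonzero entries, satisfies

$$\mathrm E_m\sum_{x,a}\big(\Psi_{\theta^*}(x,a)-Q_m^*(x,a)\big)_+^p\le W,\qquad\mathrm E_m\,U_m(\Psi_{\theta^*})\le U.$$

**Theorem 6** *There are absolute constants $c,C>0$ with the following properties.*

*(a) For every representation and every domain in $\mathcal D(p,W,U,s)$, the average regret of Algorithm 1 is at most*

$$C\Big[1+(LW)^{\frac1{p+2}}\,T^{\frac{p+1}{p+2}}+TU+\frac{Ts\ln(2dBT)}n\Big].$$

*The algorithm is not given $p$, $W$, $U$, $s$ or $n$.*

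*(b) Suppose that $s\ge3$, $B\ge8T^2$ and $W\ge HK^{-p/2}$. There are state and action sets and a representation for which every agent, on some domain in $\mathcal D(p,W,U,s)$, has average regret at least*

$$c\,\min\Big\{T,\ W^{\frac1{p+2}}\,T^{\frac{p+1}{p+2}}+TU+\frac{Ts}n\Big\}.$$

Under the conditions of (b), the term involving $W$ is at least 1. Since regret never exceeds $T$, the two bounds agree up to logarithmic factors.

*Proof* We prove (a) here and (b) in Appendix 3. Put

$$\eta_0=\max\{(LW/T)^{1/(p+2)},\,1/T\}.$$

If $\eta_0>1/2$, the claim follows from (3). Otherwise the grid in Algorithm 1 contains some $\eta\in[2\eta_0,4\eta_0]$.

For $p\ge1$ and any real $z$, we have $(z-\eta/2)_+\le z_+^p/(\eta/2)^{p-1}$. Since $LW\le T\eta_0^{p+2}$,

$$\mathrm E_m\,\ell_m^\circ(\Psi_{\theta^*},\eta)\le1+20T\eta_0+2TU+\frac{LW}{\eta_0^{p+1}}\le1+21T\eta_0+2TU. \tag{14}$$

Let $\mathcal G$ consist of the pairs $(\theta,\eta)$ with this $\eta$, where $\theta$ vanishes outside the support of $\theta^*$ and is within $1/(2sT)$ of $\theta^*$ in each coordinate. On $\mathcal G$ we have $\|\Psi_\theta-\Psi_{\theta^*}\|_\infty\le1/(2T)\le\eta/2$. Therefore, in every task,

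$$\ell_m(\Psi_\theta,\eta)\le\ell_m^\circ(\Psi_{\theta^*},\eta)+1 .$$

Moreover,

$$P(\mathcal G)\ge\frac{e^{-1}\,\big(4sTB(d+1)\big)^{-s}}{2+\log_2T},$$

so $\ln(1/P(\mathcal G))=O(s\ln(2dBT))$. Apply Theorem 4, take expectations over the tasks, and use (14). □

Theorem 5 and (14) give the same bound for Algorithm 2, run with this $\eta$ and with $R\ge\|\theta^*\|_1$. The only change is that the last term becomes $TR^2\ln(2d)/(\eta^2n)$.

### 5.2 Evaluating the ranking loss

Theorem 6 concerns the worst domain in a class. For the following family we can compare with the best agent for each individual domain.

**Definition 4** (*Hidden-policy domain*) Fix a finite layered state space and $\Delta\in(0,1/4]$. A task is drawn in two independent stages. First, its start distribution and transition probabilities are drawn from an arbitrary distribution. Second, an action $\pi(x)$ is drawn independently for each state from an arbitrary distribution $p_x$.

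The reward for a pair $(x,a)$ is a Bernoulli variable minus $1/2+\Delta$. This variable is independent of the transition. Its mean is $1/2+\Delta$ if $a=\pi(x)$, and $1/2$ otherwise.

In such a task $V^*=0$, the policy $\pi$ is optimal, and every other action has gap $\Delta$.

In each state, rank the actions $1,2,\dots$ in decreasing order of $p_x$. Let $J(x)$ be the rank of $\pi(x)$, and let $\mu(x)$ be the probability that $\pi$ visits $x$ in an episode of the task. Define

$$\Gamma=\sum_x\mathrm E_m\min\Big\{\Delta K\mu(x),\ \frac{J(x)-1}\Delta\Big\}.$$

**Theorem 7** *In a hidden-policy domain, let*

$$\Phi(x,a)=-\frac\Delta4\,j(x)-\frac{8\alpha L}\Delta\,\log_2\mathrm{rank}_x(a),$$

*with $\alpha$ as in Theorem 3 for $\Psi=-2\log_2\mathrm{rank}$. This learner has expected regret at most $84HL\,\Gamma+1$. Every agent, even one that knows the domain, has expected regret at least $\Gamma/(512H)$. If transitions do not depend on the action, both bounds hold with their explicit factor $H$ removed.*

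*Proof* See Appendix 3.

The potential uses neither the dynamics nor the actual probabilities $p_x$, only their order. Nevertheless, its regret is at most $O(H^2\log T)$ times the Bayes-optimal regret, plus 1, for every number of episodes.

### 5.3 Summary

On the classes of Definition 3, restricting the agent to Q-learning with a learned potential costs at most logarithmic factors in the worst case. On hidden-policy domains, it costs at most a factor $O(H^2\log T)$ for each prior. The corresponding targets are an upper quantile of the values and a ranking of the actions.

## 6 Related work

This section places the results among work on shaping, multi-task learning and representation learning, and credits the techniques we use.

### 6.1 Potential-based shaping

Ng et al. [18] showed that potentials preserve optimal policies. Wiewiora and coauthors [25,26] related them to initialization. Müller and Kudenko [17] showed that shifting a potential can change its effectiveness.

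Koenig and Simmons [14] bounded learning time in deterministic tasks by tracking the sum of the table entries. Identity (10) descends from that argument. Even-Dar and Mansour [8] proved that greedy Q-learning converges to a near-optimal policy from sufficiently optimistic initial values. Jin et al. [11] obtained square-root regret by adding exploration bonuses. Singh et al. [20] recently obtained a regret exponent near $9/10$ without bonuses in discounted tasks.

The closest results use value predictions inside optimistic algorithms. Gupta et al. [10] bound the regret of a modified UCBVI in terms of a pruned state space. Golowich and Moitra [9] obtain regret $\tilde O(\sqrt{H^5T|\mathcal F|})$ for rewards in $[0,1]$, where $\mathcal F$ is a set of misleading predictions. Their *distillation* condition corresponds to $U_m=0$, and they also treat an approximate version of it. Their dependence on $T$ is better than that of Theorem 2 when only a few pairs have large errors.

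Both works change the learner and take the predictions as given. Theorem 2 concerns the unmodified learner. Under the scale (1), it has no further dependence on $H$ or on the number of states. Its convexity is what lets us learn the predictions.

### 6.2 Multi-task reinforcement learning

The problem and protocol studied here are due to Snel and Whiteson [21]. Earlier work averaged values across tasks [22] or regressed them on shared features [15]. Zou et al. [27] meta-learn a potential from optimal values. Abel et al. [1] initialize with the maximum over source tasks in order to preserve PAC guarantees, and Lecarpentier et al. [16] transfer upper bounds using distances between tasks.

To our knowledge, no earlier method for learning potentials has a regret guarantee matched by a lower bound against all multi-task agents.

### 6.3 Online and representation learning

Learning an initialization by minimizing a within-task regret bound is an established idea in online convex optimization [12]. Exponential weights have been used to learn representations across tasks [2]. Theorems 4 and 5 adapt standard analyses [6,13]. What is new is the loss to which they are applied.

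Bubeck et al. [5] showed that knowing a bandit's optimal value and gap permits bounded regret. Theorem 3 exploits the same kind of knowledge. Lemma 1 in Appendix 3 is the change-of-measure argument of Auer et al. [4], extended to nonuniform priors by rearrangement.

## 7 Discussion and future work

We have treated the choice of a potential as a learning problem whose loss comes from the dynamics of Q-learning. The results have several limits.

### 7.1 Potential functions

Our guarantees cover greedy tabular learners in episodic tasks. They do not cover $\varepsilon$-greedy exploration, continuing tasks or the tile-coded learner used in [21]. The constants are not tuned, and we report no experiments.

We do not claim that the learned potential is nearly the best one on every domain, and Proposition 1 rules this out for efficient methods unless P = NP. Nor do we claim optimality for $p<1$, where errors are large and sparse. We do not know the best dependence on $H$ in Theorem 7.

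### 7.2 Representations

Proposition 2 suggests measuring a feature's domain relevance by the increase in the smallest expected value loss when the feature is removed. This quantity depends on $T$. That dependence is natural, since a feature that points to rare opportunities is useful only to an agent with time to exploit them.

Both algorithms need solutions of the source tasks, and obtaining these may take more than $T$ steps per task. The main open question is what can be guaranteed when the agent keeps only its own trajectories. The difficulty is that these contain no evidence about the actions its potential has ruled out.

## Appendix 1: Glossary

| Symbol | Meaning |
|---|---|
| $H,\ K,\ T$ | Steps per episode, episodes per task, and $T=KH$ |
| $L$ | $2\ln(2T)$ |
| $j(x)$ | Number of steps left in state $x$ |
| $\Phi,\ \alpha$ | Potential and learning rate |
| $\Psi$ | Prediction or score from which a potential is built |
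| $U_m(\Psi)$ | Largest underestimate of an action of $\pi_m$ |
| $\ell_m,\ \ell_m^\circ$ | Value loss, with tolerance $\eta$ and $\eta/2$ |
| $h_m$ | Ranking loss |
| $d,\ s,\ n$ | Numbers of candidate features, needed features and tasks |

## Appendix 2: Proofs for Sects. 3 and 4

**Proof of Proposition 1** We use the hardness of label cover [3,19]. For each $\rho>0$ there is an alphabet $\mathbb Z_q$ for which the following problem is NP-hard. The input is a bipartite multigraph with a map $\varphi_e:\mathbb Z_q\to\mathbb Z_q$ on each edge. A labeling of the vertices satisfies $e=(y,z)$ if $\varphi_e$ maps the label of $y$ to the label of $z$. One must distinguish instances in which all edges can be satisfied from those in which at most a fraction $\rho$ can.

Take $\rho=\varepsilon/K^2$, and let the action set be $\mathbb Z_q$. Create one task for each edge $e=(y,z)$ and each $c\in\mathbb Z_q$. It starts in state $y$, where action $i$ pays 0 and leads to state $(z,i+c)$. In that state, action $\varphi_e(i)$ pays 1 and all others pay 0.

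Suppose a labeling satisfies every edge. In each state, let $\Phi$ be the indicator of the label of its vertex. The learner earns 1 in every episode, and its table never changes.

Conversely, fix any learner. In each state it can use only the $\min\{K,q\}$ actions that come first in the order given by $\Phi$ and the tie-breaking rule. Call these the state's *list*.

Label each $y$ with a uniform element of its list. Label each $z$ with a uniform element of the list of $(z,c')$, for a uniform $c'$. Edge $e$ is then satisfied with probability at least

$$\frac1{K^2}\sum_{i\in\mathrm{list}(y)}\Pr_c\big[\varphi_e(i)\in\mathrm{list}(z,i+c)\big].$$

By the union bound, this sum is at least the probability over $c$ that the learner earns any reward in task $(e,c)$. If no labeling satisfies more than a fraction $\rho$ of the edges, the learner therefore earns a reward in at most a fraction $K^2\rho=\varepsilon$ of the tasks. □

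**Proof of Theorem 3** Put $g=\hat V-\eta j$, with $g=0$ at the terminal state. Suppose that every entry $Q(x,a)$ is within $\eta/8$ of $g(x)$. It is then within $\eta/4$ of $V_m^*(x)-\eta j(x)$, so the next error satisfies

$$\xi-\Delta_m(x,a)+\frac\eta2\ \le\ \delta\ \le\ \xi-\Delta_m(x,a)+\frac{3\eta}2. \tag{15}$$

By (1), this implies $|\delta|\le2$. Each entry starts within $\alpha M\|\Psi\|_\infty$ of $g(x)$ and is updated at most $K$ times. By induction and the condition on $\alpha$, the supposition holds throughout, and so does (15).

Fix a state $x$ and write $a^*=\pi_m(x)$. Let $D(a)$ be the running sum of the errors at $(x,a)$. Then

$$Q(x,a)=g(x)+\alpha\big(M\Psi(x,a)+D(a)\big).$$

By (15), $D(a^*)\ge\sum(\xi+\eta/2)$, where the sum is over the uses of $(x,a^*)$. By (2), $\exp\{-\eta\sum(\xi+\eta/2)\}$ is a supermartingale.

Say that $x$ *fails* when $D(a^*)$ first drops below $-M$. Applying Ville's inequality from the first visit to $x$, this has probability at most $e^{-L}\Pr(x\text{ is visited})$. After failing, $x$ contributes gaps totaling at most $K$. Since $Ke^{-L}=1/(4HT)$, this gives the second term of (13).

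Now let $a$ be suboptimal. Let $N$ count its uses at $x$ before $x$ fails, and put $y=1+\Psi(x,a)-\Psi(x,a^*)$. Just before each such use, greediness implies $D(a)\ge-My$.

If $y<0$, then $N=0$, because $D(a)$ starts at zero. Otherwise, since $|\delta|\le2\le M$, the errors of these $N$ uses sum to at least $-M(y+1)$. By (15) and $3\eta/2\le\frac38\Delta_m(x,a)$, they sum to at most $\sum\xi-\frac58\Delta_m(x,a)N$.

Whether a step counts toward $N$ is decided before its outcome, so $\mathrm E\sum\xi=0$. In both cases,

$$\Delta_m(x,a)\,\mathrm EN\le\tfrac85M(y+1)_+\le\frac{7L}\Delta(y+1)_+ .$$

Summing over $a$ gives (13). The last claim follows because at most $T$ states are visited. □

**Proof of Theorem 5** Put $c_i=\min\{1,\tilde\ell_i(\theta_i)/T\}$. Since $\tilde\ell_i(\theta_i)\ge\ell_{m_i}(\Psi_{\theta_i},\eta)$, Theorem 2 and (3) give $\mathrm{Reg}_{m_i}\le Tc_i$.

Any subgradient of $\tilde\ell_i$ has maximum norm at most $2T+L|A_i|/\eta^2$. At $\theta_i$, each summand over $A_i$ exceeds $\eta/2$, so this norm is at most $2\tilde\ell_i(\theta_i)/\eta$. Thus $\|g_i\|_\infty\le2c_i/\eta$.

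The standard bound for exponential weights [6] states that, for $\|\theta\|_1\le R$,

$$\sum_ig_i\cdot(\theta_i-\theta)\le\frac{\ln(2d)}\gamma+\frac{\gamma R^2}2\sum_i\|g_i\|_\infty^2 .$$

Since $c_i^2\le c_i$, the right side is at most $4R^2\ln(2d)/\eta^2+\frac12\sum_ic_i$.

On the other hand, $\tilde\ell_i(\theta)\le\ell_{m_i}^\circ(\Psi_\theta,\eta)$, and the latter is nonnegative. By convexity,

$$g_i\cdot(\theta_i-\theta)\ge c_i-\ell_{m_i}^\circ(\Psi_\theta,\eta)/T .$$

Combine the two bounds, move $\frac12\sum_ic_i$ to the left, and multiply by $2T$. □

## Appendix 3: Proofs for Sect. 5

Both lower bounds use the following lemma. In a *hidden-action bandit*, one action pays a Bernoulli reward with mean $1/2+\Delta$, where $0<\Delta\le1/4$. All other actions have mean $1/2$. A strategy may also skip a round, in which case it observes nothing.

**Lemma 1** *Fix a strategy for $N$ rounds. Let $F(a)$ be the expected number of rounds in which it does not play $a$, when $a$ is the hidden action. The average of $F$ over any set of $i\ge2$ actions is at least $\min\{N,i/\Delta^2\}/128$. Consequently, if the hidden action is drawn from any prior and has rank $J$ under it, then*

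$$\mathrm E\,F\ge\frac1{128}\,\mathrm E\min\Big\{N,\frac{J-1}{\Delta^2}\Big\}.$$

*Proof* Assume $N\ge1$ and let $t=\min\{N,\lfloor i/(32\Delta^2)\rfloor+1\}$. Let $N_a$ and $N_a'$ count the plays of $a$ in the first $t$ and the first $t-1$ rounds. Write $\mathrm E_0$ for expectation when all means are $1/2$, and $\mathrm E_a$ for expectation when $a$ is hidden.

One play of $a$ contributes relative entropy $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. The first $t$ choices depend only on the first $t-1$ rounds and on the strategy's own randomness. The chain rule and Pinsker's inequality give

$$\mathrm E_aN_a\le\mathrm E_0N_a+t\sqrt{2\Delta^2\,\mathrm E_0N_a'} .$$

Averaged over the $i$ actions, the right side is at most $t/i+t\sqrt{2\Delta^2(t-1)/i}\le3t/4$. So the average of $F$ is at least $t/4$, which proves the first claim.

It follows that the $i$-th smallest value of $F$ is at least $\min\{N,i/\Delta^2\}/128$ for each $i\ge2$. By the rearrangement inequality, $\mathrm EF$ is smallest when the $i$-th most likely action has the $i$-th smallest value. This proves the second claim. □

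**Proof of Theorem 6(b)** We may assume $W\le T$ and $U\le1$. We give one construction for each term and choose the one with the largest bound. Unused features are set to zero.

A *corridor* has one state in each layer, and every action leads to the next state. All three constructions have $V^*=0$ and satisfy (1). In the first two, the domain is fixed, so earlier tasks carry no information about the current one.

*The term in $W$.* Let $z=(W/T)^{1/(p+2)}$. The assumptions give $K^{-1/2}\le z\le1$. Take the hidden-policy domain on one corridor, with $\Delta=z/4$, with $A=\lceil Kz^2\rceil+1$ actions, and with uniform priors.

The function $\Psi=0$ has $U_m=0$. The $p$-th powers of its overestimates sum to

$$H(A-1)\Delta^p\le2Tz^{p+2}/4\le W .$$

Since $A/\Delta^2\ge K$, Lemma 1 shows that each layer contributes regret at least $\Delta K/128$. Each task therefore has expected regret at least $zT/512$, and $zT=W^{1/(p+2)}T^{(p+1)/(p+2)}$.

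*The term in $U$.* Take one corridor with $2T$ actions. In each task, one uniformly random action pays 0 at every layer, and the others pay $-U$. The constant $\Psi=-U$ needs one feature, overestimates nothing, and has $U_m=U$.

In $T$ steps, an agent misses the good action with probability at least $1/2$. Its expected regret is thus at least $TU/2$.

*The term in $s$.* Take $k=\lfloor s/3\rfloor\ge s/5$ disjoint corridors, with actions $1,\dots,2T$. In corridor $y$, a fixed action $a_y$ pays 0 and the others pay $-1$. A task consists of one uniformly chosen corridor.

Each corridor has the three features $1$, $a/(2T)$ and $(a/(2T))^2$, which vanish outside it. These express $\Psi=-(a-a_y)^2$ with coefficients of size at most $8T^2$. We have $\Psi\le Q^*$, with equality at $a_y$. The domain therefore belongs to the class for every choice of the $a_y$.

Draw the $a_y$ independently and uniformly. The first time a corridor appears, the agent's expected regret is at least $T/2$, as above. The expected number of distinct corridors among $n$ tasks is

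$$k\big(1-(1-1/k)^n\big)\ge\min\{k,n\}/2 .$$

Hence some fixed choice of the $a_y$ gives average regret at least $(T/4)\min\{1,k/n\}$. □

**Proof of Theorem 7** Call an action other than $\pi(x)$ a *mistake*. Regret is $\Delta$ times the expected number of mistakes.

For each episode, draw in advance its start state and a successor for every pair. These draws define the path that $\pi$ would follow in that episode. The agent follows the same path until its first mistake.

*Upper bound.* Apply Theorem 3 with $\hat V=0$ and $\Psi=-2\log_2\mathrm{rank}$. If $J(x)=1$, then $h_m(x,\Psi)=0$. If $J=J(x)\ge2$, then

$$h_m(x,\Psi)\le2\sum_{i=1}^{2J}\log_2\frac{2J}i\le\frac{4J}{\ln2}\le12(J-1).$$

Let $F_x$ count the episodes whose first mistake is at $x$. In a fixed task, $\mathrm EF_x\le K\mu(x)$. Together with (13), this gives

$$\Delta\,\mathrm EF_x\le84L\min\Big\{\Delta K\mu(x),\frac{J(x)-1}\Delta\Big\}+\frac{\Pr(x\text{ is visited})}{4HT}. \tag{16}$$

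An episode contains at most $H$ mistakes. Multiply (16) by $H$, sum over $x$, and average over tasks.

If transitions do not depend on the action, the expected number of visits to $x$ is $K\mu(x)$. Then (16) holds with $F_x$ counting all mistakes at $x$, and the multiplication by $H$ is unnecessary.

*Lower bound.* Fix a layer and a state $x$ in it. Let $n_x$ count the episodes in which the path of $\pi$ contains $x$. Call an episode a *round for $x$* if either this path or the agent's own path contains $x$. There are at least $n_x$ rounds. A round is *missed* if the agent does not play $\pi(x)$ at $x$ in it.

Condition on the dynamics, the transition draws, and $\pi(y)$ for all $y\ne x$. This fixes $n_x$ and $\mu(x)$, since they depend on $\pi$ only in earlier layers. It leaves $\pi(x)$ with distribution $p_x$.

Rewards at other states can now be simulated without knowing $\pi(x)$. In the first $n_x$ rounds, the agent is therefore a strategy for a hidden-action bandit, which skips a round whenever it does not visit $x$. By Lemma 1, the expected number of missed rounds is at least

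$$\frac1{128}\,\mathrm E\min\Big\{n_x,\frac{J(x)-1}{\Delta^2}\Big\}.$$

Given the task, $n_x$ is binomial with parameters $K$ and $\mu(x)$. For $y\ge1$, we have $\min\{n_x,y\}\ge y(1-(1-1/y)^{n_x})$. Hence

$$\mathrm E\min\{n_x,y\}\ge y\big(1-e^{-K\mu(x)/y}\big)\ge\tfrac12\min\{K\mu(x),y\}.$$

We apply this with $y=(J(x)-1)/\Delta^2$, which is at least 16 unless it is zero.

Every missed round contains a mistake, either at $x$ or before the layer of $x$. Each episode is a round for at most two states of the fixed layer. The regret is therefore at least $1/512$ times that layer's contribution to $\Gamma$. Some layer contributes at least $\Gamma/H$.

If transitions do not depend on the action, the missed rounds for $x$ are exactly the mistakes at $x$. We can then sum over all layers, which gives regret at least $\Gamma/256$. □
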